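\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Mix}{Mix}

\title{Decentralized Optimization over Random and Slowly Changing Graphs:\\ Optimal Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
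We study the minimization of an average of smooth strongly convex functions with condition number $\kappa$ over a time-varying network, and strengthen both theorems of Metelev, Beznosikov, Rogozin, Gasnikov and Proskurnikov (2023). Suppose that the gossip matrices follow a Markov chain with mixing time $\tau$ and stay within distance $\rho$ of their mean, which has spectral gap $\lambda$ and condition number $\chi$. We reduce the network factor in the communication complexity from $\tilde O(\tau\sqrt\chi+\tau\rho^2/\lambda^2)$ to $O(\sqrt\chi+\tau\rho/\lambda)$, remove one logarithm of the accuracy, and prove that the result is optimal. We then show that the lower bound $\Omega(\chi\sqrt\kappa\log(1/\eps))$, known for weighted graphs with two adversarial edge changes per round, holds for unweighted graphs of degree three in which a stationary Markov chain changes one edge at a time. If the changes are $\sigma$ rounds apart and the mixing time is $\tau$, the network factor in this lower bound is $\sqrt\chi+\min\{\chi/\sigma,(\chi\tau^2/\sigma)^{1/3}\}$.
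\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in H}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $H$ is $\R^d$ or $\ell_2$ and the function $f_i$ is known only to agent $i$. The agents work in synchronous rounds. In round $k$ they can exchange vectors along the edges of an undirected graph $\cG_k$. We ask how many rounds are needed to reach accuracy $\eps$ when the graphs change randomly, slowly, or both.

\medskip\noindent\textbf{Related Work.}
Let $\kappa$ and $\chi$ be the condition numbers of the functions and of the network. The optimal number of rounds is $\Theta(\sqrt{\chi\kappa}\log\frac1\eps)$ for a fixed graph \cite{scaman,opapc} and $\Theta(\chi\sqrt\kappa\log\frac1\eps)$ under arbitrary changes \cite{kovalev,lilin}. For unweighted Laplacians and $12(j-1)$ edge changes per round, \cite{icml} gives a lower bound with network factor $\chi^{j/(j+1)}$.

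The closest work is that of Metelev, Beznosikov, Rogozin, Gasnikov and Proskurnikov \cite{source}, which has two results.

\noindent$\bullet$ On a Markovian network with parameters $\tau,\rho,\lambda,\chi$ (defined in Section~\ref{sec:consensus}), the randomized batching method of \cite{markov} reaches consensus in $\tilde O(\tau[\sqrt\chi+\rho^2/\lambda^2]\log\frac1\eps)$ rounds. Problem \eqref{eq:problem} is then solved in $\tilde O(\tau[\sqrt\chi+\rho^2/\lambda^2]\sqrt\kappa\log^2\frac1\eps)$ rounds.

\noindent$\bullet$ With weighted Laplacians, two worst-case edge changes per round force $\Omega(\chi\sqrt\kappa\log\frac1\eps)$ rounds.

\noindent That paper asks whether its second logarithm can be removed, and whether slower or random changes permit acceleration.

More recently, Dvinskikh et al.\ \cite{wave} used restarted Chebyshev iterations to obtain the network factor $\sqrt\chi+\chi/\sigma$ when changes are detected and at least $\sigma$ rounds apart. They also treat matrices that drift slowly in norm. Yarmoshik and Klimenko \cite{yk} prove a lower bound in terms of the global condition number, for unrestricted changes. Acceleration for independently sampled pairwise exchanges is studied in \cite{hendrikx,loizou}.

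\medskip\noindent\textbf{Our contribution.}
We improve both results of \cite{source}.

First, on Markovian networks we reach consensus in $O([\sqrt\chi+\tau\rho/\lambda]\log\frac1\eps)$ rounds (Theorem~\ref{th:consensus}) and solve \eqref{eq:problem} in
\[
O\Big(\Big[\sqrt\chi+\frac{\tau\rho}{\lambda}\Big]\sqrt\kappa\,\log\frac1\eps\Big)
\]
rounds (Theorem~\ref{th:opt}). The dependence on $\rho/\lambda$ becomes linear, the mixing time no longer multiplies $\sqrt\chi$, and no logarithms are hidden. Theorem~\ref{th:markovlb} gives a matching lower bound for $\rho\ge8\lambda$. For $\rho\le\lambda/16$ the method attains the optimal static rate, whatever the mixing time.

Second, we extend the lower bound for slow changes (Theorem~\ref{th:slowlb}). It holds with one edge change per round, without weights, with maximum degree three, and with changes generated by a stationary Markov chain. The theorem also covers every spacing $\sigma$ between changes and every mixing time $\tau$. For $\tau\ge\chi/\sigma$ it matches the upper bound of \cite{wave}.

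\section{Preliminaries}

\subsection{Smoothness and strong convexity}

Throughout, every $f_i$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $x^*$ is the solution of \eqref{eq:problem}. We use the standard inequalities \cite{nesterov}
\begin{equation}\label{eq:breg}
\max\Big\{\frac\mu2\|x-y\|^2,\ \frac{\|\nabla f_i(x)-\nabla f_i(y)\|^2}{2L}\Big\}
\le f_i(x)-f_i(y)-\ip{\nabla f_i(y)}{x-y}\le\frac L2\|x-y\|^2 .
\end{equation}
For $x=(x_1,\dots,x_n)\in H^n$ we write $\bar x=\frac1n\sum_i x_i$ and $\|x\|_\perp^2=\frac1n\sum_i\|x_i-\bar x\|^2$.

\subsection{Laplacians and gossip matrices}

The Laplacian of a graph with edge weights $a_{ij}>0$ is the symmetric matrix with quadratic form $\sum_{\{i,j\}}a_{ij}(x_i-x_j)^2$, where the sum is over the edges. If all weights equal one, we call it unweighted and denote it by $\cL(\cG)$.

\begin{definition}[Gossip matrix]
A gossip matrix of $\cG$ is a symmetric positive semidefinite matrix $W\in\R^{n\times n}$ such that $W\one=0$ and $W_{ij}=0$ whenever $i\ne j$ are not adjacent.
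\end{definition}

This is the definition of \cite{scaman,icml} without the condition $\ker W=\operatorname{span}\{\one\}$. Our upper bounds do not need that condition, and all matrices in our lower bounds satisfy it.

\section{Upper bounds}

\subsection{Consensus over Markovian networks}\label{sec:consensus}

Round $k$ uses the gossip matrix $W_k=W(Z_k)$, where $(Z_k)_{k\ge0}$ is a Markov chain with kernel $Q$ and invariant law $\pi$. The following assumptions are taken from \cite{source}, where in addition $Z_k=W_k$ and the chain is stationary. We write $d_{\rm TV}$ for the largest difference between the probabilities of an event.

\begin{assumption}\label{as:mix}
There is $\tau\in\N$ such that $d_{\rm TV}(Q^s(z,\cdot),Q^s(z',\cdot))\le\delta_s:=4^{-\lfloor s/\tau\rfloor}$ for all $z,z'$ and $s\ge0$.
\end{assumption}

\begin{assumption}\label{as:mean}
The spectrum of $\tilde W=\E_\pi W$ on $\one^\perp$ lies in $[\lambda,\chi\lambda]$, where $\lambda>0$.
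\end{assumption}

\begin{assumption}\label{as:dev}
$\|W(z)-\tilde W\|\le\rho$ for all $z$.
\end{assumption}

Define
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}\sqrt\chi,&\rho\le\lambda/16,\\ \sqrt\chi+300\,\tau\max\{1,\rho/\lambda\},&\rho>\lambda/16.\end{cases}
\end{equation}
In both cases $\Gamma=O(\sqrt\chi+\tau\rho/\lambda)$. Algorithm~\ref{alg:cons} runs a discrete wave equation whose initial velocity is the input. It uses no batches and does not need to know $\tilde W$.

\begin{algorithm}[ht]
\caption{One consensus pass}\label{alg:cons}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $h=1/(\lambda\Gamma^2)$, $T=\lceil5\Gamma\rceil$
\State \textbf{Initialization:} $u_0=0$, $u_1=x$, where $x\in H^n$ is the input
\For{$k=1,\dots,T-1$}
\State $u_{k+1}=2u_k-u_{k-1}-hW_ku_k$ \Comment{one communication round}
\EndFor
\State \textbf{Output:} $x^+=u_T/T$
\end{algorithmic}
\end{algorithm}

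\begin{theorem}\label{th:consensus}
Let Assumptions \ref{as:mix}--\ref{as:dev} hold. For every input $x$ and every initial state $Z_0$, the output of Algorithm~\ref{alg:cons} has the same average as $x$ and satisfies
\[
\E\|x^+\|_\perp^2\le\tfrac14\|x\|_\perp^2 .
\]
\end{theorem}

Since $Z_0$ is arbitrary, the Markov property lets us apply the theorem to successive passes, conditionally on the past.

\begin{corollary}
Repeated passes reduce $\E\|x\|_\perp^2$ by the factor $\eps\le1/2$ in $O([\sqrt\chi+\tau\rho/\lambda]\log\frac1\eps)$ rounds.
\end{corollary}

For example, let $\tau=O(1)$. If $\rho/\lambda=\sqrt\chi$, the network factor drops from $\chi$ in \cite{source} to $\sqrt\chi$. If $\rho/\lambda=\chi$, it drops from $\chi^2$ to $\chi$.

On a fixed network the recurrence generates the Chebyshev polynomials of the second kind. The connection between accelerated gossip and wave equations appears in \cite{berthier}, and restarts with a variation-of-constants analysis are used in \cite{wave}. Our gain comes from measuring the energy of the wave with the weight $(\tilde W+\rho I)^{-1}$. With this weight, positivity of $W_k$ bounds the variance of the noise by the energy times the \emph{first} power of $\rho$.

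\subsection{Decentralized optimization with the new consensus step}

Let $\Mix$ denote four consecutive passes of Algorithm~\ref{alg:cons}, and let $\nabla F(y)=(\nabla f_i(y_i))_{i=1}^n$. Algorithm~\ref{alg:opt} is a form of accelerated gradient tracking \cite{quli,lilin}.

\begin{algorithm}[ht]
\caption{Accelerated gradient tracking over a Markovian network}\label{alg:opt}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\gamma=1/(4L)$, $\theta=\sqrt{\gamma\mu}$, $\beta=(1-\theta)/(1+\theta)$
\State \textbf{Initialization:} $x_i^0=y_i^0=x_{\rm in}$ for all $i$, $v^0=\nabla F(y^0)$
\For{$k=0,1,\dots$}
\State $x^{k+1}=\Mix(y^k-\gamma v^k)$
\State $y^{k+1}=x^{k+1}+\beta(x^{k+1}-x^k)$
\State $v^{k+1}=\Mix(v^k+\nabla F(y^{k+1})-\nabla F(y^k))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:opt}
Let Assumptions \ref{as:mix}--\ref{as:dev} hold, and put $C_0=f(x_{\rm in})-f(x^*)+\frac\mu2\|x_{\rm in}-x^*\|^2+\frac1{4L}\|v^0\|_\perp^2$. Then the iterates of Algorithm~\ref{alg:opt} satisfy
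\[
\frac1n\sum_{i=1}^n\E\|x_i^k-x^*\|^2\le\frac{3C_0}{\mu}\Big(1-\frac1{2\sqrt\kappa}\Big)^k .
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Mean square error $\eps C_0/\mu$, with $\eps\le1/2$, is reached after $O(\Gamma\sqrt\kappa\log\frac1\eps)$ rounds and $O(\sqrt\kappa\log\frac1\eps)$ gradient evaluations per node. Each message is a single vector.
\end{corollary}

\subsection{Proof of Theorem~\ref{th:consensus}}

The algorithm is linear and acts on each coordinate of $H$ separately, so we may take $x\in\R^n$. If $x=\one$, then $u_k=k\one$ and $x^+=x$. The subspace $\one^\perp$ is invariant. We therefore assume $x\perp\one$ and restrict all matrices to $\one^\perp$. If $\lambda/16<\rho<\lambda$, we replace $\rho$ by $\lambda$, which does not change $\Gamma$. Put
\[
A=h\tilde W,\qquad N(z)=h(W(z)-\tilde W),\qquad e_k=N(Z_k)u_k,\qquad a=\Gamma^{-2},\qquad r=h\rho .
\]
Then $aI\preceq A\preceq I$, $\|N\|\le r$, $A+N\succeq0$, $\E_\pi N=0$ and $T\le6\Gamma$.

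Let $\Omega=\arccos(I-A/2)$ and $S_k=\sin(k\Omega)(\sin\Omega)^{-1}$. Since $\sin^2\Omega=A-A^2/4\succeq\frac34A$, we have $\|S_k\|\le\min\{k,2\Gamma/\sqrt3\}$. Moreover $S_0=0$, $S_1=I$ and $S_{k+1}=(2I-A)S_k-S_{k-1}$. Hence
\begin{equation}\label{eq:voc}
u_k=S_kx-\sum_{l=1}^{k-1}S_{k-l}e_l .
\end{equation}

Suppose first that $\rho\le\lambda/16$, and let $m=\max_{k\le T}\|u_k\|$. By \eqref{eq:voc},
\[
m\le\frac{2\Gamma}{\sqrt3}(\|x\|+Trm)\le\frac{2\Gamma}{\sqrt3}\|x\|+\frac m2 .
\]
Thus $\|x^+\|\le\frac4{5\sqrt3}\|x\|\le\frac12\|x\|$, as required.

From now on $\rho\ge\lambda$, so that $r\ge a$ and $\nu:=r\tau\Gamma\le1/300$. Define
\[
\Phi=r(A+rI)^{-1}\preceq I,\qquad |v|^2=\ip v{\Phi v},\qquad N_s(z)=\int N(z')\,Q^s(z,dz') .
\]
In particular $N_0=N$. Assumption~\ref{as:mix} gives $d_{\rm TV}(Q^s(z,\cdot),\pi)\le\delta_s$, and so $\|N_s\|\le2r\delta_s$. Grouping indices into blocks of length $\tau$ gives
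\begin{equation}\label{eq:sums}
\sum_{s\ge0}\delta_s=\tfrac43\tau,\qquad\sum_{s\ge0}\sqrt{\delta_s}=2\tau,\qquad\sum_{s\ge0}s\delta_s\le2\tau^2,\qquad(\tau+s)\delta_s\le2\tau .
\end{equation}

The first lemma combines a matrix form of the Bhatia--Davis variance bound \cite{bd} with Ibragimov's mixing inequality \cite{ibragimov}.

\begin{lemma}\label{lem:var}
For all $s\ge0$ we have $\E_\pi[N_s\Phi N_s]\preceq4\delta_s\,rA\Phi$.
\end{lemma}

\begin{proof}
Let $R=(A+rI)^{-1}$ and $D=rI-N$. Then $0\preceq D\preceq R^{-1}$, so $X=R^{1/2}DR^{1/2}$ satisfies $X^2\preceq X$. Equivalently, $DRD\preceq D$. Taking expectations gives $r^2R+\E_\pi[NRN]\preceq rI$. Since $I-rR=AR$, we obtain $\E_\pi[N\Phi N]\preceq rA\Phi$.

Now fix a vector $u$. We have $N_s(z)u=\int Nu\,d(Q^s(z,\cdot)-\pi)$. The variation of this signed measure has mass at most $2\delta_s$ and is dominated by $Q^s(z,\cdot)+\pi$. By Cauchy--Schwarz,
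\[
|N_s(z)u|^2\le2\delta_s\int|Nu|^2\,d(Q^s(z,\cdot)+\pi).
\]
Integrating over $z\sim\pi$ gives $\E_\pi|N_su|^2\le4\delta_s\E_\pi|Nu|^2\le4\delta_sr\ip u{A\Phi u}$.
\end{proof}

The lemma does not apply directly to $u_k$, which is correlated with $Z_k$. We therefore consider the wave obtained by switching off the noise after time $j$. For $0\le j\le k\le T$ let
\[
u_k^j=S_kx-\sum_{l=1}^jS_{k-l}e_l,\qquad p_k^j=\cos(k\Omega)x-\sum_{l=1}^j\cos((k-l)\Omega)e_l .
\]
These vectors are measurable with respect to the $\sigma$-field $\cF_j$ generated by $Z_0,\dots,Z_j$, and $u_k^k=u_k^{k-1}=u_k$. We have
\[
p_k^j+\mathrm i\sin(\Omega)u_k^j=\exp(\mathrm ik\Omega)\Big(x-\sum_{l=1}^j\exp(-\mathrm il\Omega)e_l\Big),
\]
and $\Phi$ commutes with $\Omega$. Hence the energy
\[
H_j=|p_k^j|^2+|\sin(\Omega)u_k^j|^2
\]
does not depend on $k$. Clearly $H_0=|x|^2$. Since $p_k^k=p_k^{k-1}-e_k$,
\begin{equation}\label{eq:energy}
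H_k=H_{k-1}+|e_k|^2-2\ip{p_k^{k-1}}{\Phi e_k}.
\end{equation}

Put $M^2=\max_{0\le j\le T}\E H_j<\infty$ and $U=2\Gamma M$. Using $A\Phi\succeq\frac{ar}{a+r}I\succeq\frac a2I$, we get
\begin{equation}\label{eq:apriori}
\E|p_k^j|^2\le M^2,\qquad\E\ip{u_k^j}{A\Phi u_k^j}\le\tfrac43M^2,\qquad\E\|u_k^j\|^2\le U^2 .
\end{equation}
For $j\ge1$ the increments satisfy
\begin{equation}\label{eq:incr}
|p_k^j-p_k^{j-1}|\le|e_j|,\qquad\big(\E\|u_k^j-u_k^{j-1}\|^2\big)^{1/2}\le(k-j)\,rU .
\end{equation}
For $j\ge1$, $s\ge0$ and $j+s\le T$ define $g_{j,s}=(\E|N_s(Z_j)u_{j+s}^j|^2)^{1/2}$. Note that $g_{j,0}^2=\E|e_j|^2$.

\begin{lemma}\label{lem:g}
We have $g_{j,s}^2\le4\delta_sG_j$, where $G_j=\frac43rM^2+r^2U^2(\delta_j+8r\tau^2)$.
\end{lemma}

\begin{proof}
Let $k=j+s$, $B=N_s\Phi N_s$ and $B^\circ=B(Z_j)-\E_\pi B$. By Lemma~\ref{lem:var} and \eqref{eq:apriori},
\[
g_{j,s}^2\le4\delta_s\cdot\tfrac43rM^2+\E\ip{u_k^j}{B^\circ u_k^j}.
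\]
Since $0\preceq B\preceq4r^2\delta_s^2I$, we have $\|\E[B^\circ\mid\cF_l]\|\le4r^2\delta_s^2\delta_{j-l}$ for $0\le l\le j$. Write
\[
\ip{u_k^j}{B^\circ u_k^j}=\ip{u_k^0}{B^\circ u_k^0}+\sum_{l=1}^j\ip{u_k^l-u_k^{l-1}}{B^\circ(u_k^l+u_k^{l-1})},
\]
and condition the $l$-th term on $\cF_l$. Then \eqref{eq:apriori}, \eqref{eq:incr} and \eqref{eq:sums} yield
\begin{align*}
\E\ip{u_k^j}{B^\circ u_k^j}
&\le4r^2\delta_s^2U^2\Big(\delta_j+2r\sum_{l=1}^j(j-l+s)\delta_{j-l}\Big)\\
&\le4r^2\delta_s^2U^2\big(\delta_j+4r\tau(\tau+s)\big)
\le4\delta_s\,r^2U^2(\delta_j+8r\tau^2).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:cross}
For $1\le k\le T$,
\[
\big|\E\ip{p_k^{k-1}}{\Phi e_k}\big|\le2r\delta_kMU+\sum_{j=1}^{k-1}g_{j,0}\,g_{j,k-j}+4r^2\tau^2MU .
\]
\end{lemma}

\begin{proof}
Abbreviate $N=N(Z_k)$. Since $e_k=Nu_k^{k-1}$, telescoping gives
\[
\ip{p_k^{k-1}}{\Phi e_k}=\ip{p_k^0}{\Phi Nu_k^0}
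+\sum_{j=1}^{k-1}\ip{p_k^j-p_k^{j-1}}{\Phi Nu_k^j}
+\sum_{j=1}^{k-1}\ip{p_k^{j-1}}{\Phi N(u_k^j-u_k^{j-1})}.
\]
In a term with index $j$, conditioning on $\cF_j$ replaces $N$ by $N_{k-j}(Z_j)$. Apply Cauchy--Schwarz with \eqref{eq:apriori} and \eqref{eq:incr}. In absolute value, the expectations of the three kinds of terms are at most
\[
2r\delta_kMU,\qquad g_{j,0}\,g_{j,k-j},\qquad2r^2(k-j)\delta_{k-j}MU .
\]
The last kind is summed by \eqref{eq:sums}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:consensus} for $\rho\ge\lambda$]
By Lemma~\ref{lem:g} and \eqref{eq:sums}, $\sum_{s=0}^{T-j}g_{j,0}g_{j,s}\le8\tau G_j$. Sum \eqref{eq:energy} up to the index at which $M^2$ is attained and use Lemma~\ref{lem:cross}:
\begin{equation}\label{eq:closing}
M^2\le|x|^2+16\tau\sum_{j=1}^TG_j+6r\tau MU+8Tr^2\tau^2MU .
\end{equation}
Substitute $U=2\Gamma M$, $T\le6\Gamma$ and $\nu=r\tau\Gamma$. The term containing the $G_j$ is at most $(128\nu+86\nu^2+3072\nu^3)M^2$. The last two terms are at most $(12\nu+96\nu^2)M^2$. For $\nu\le1/300$ these add up to less than $M^2/2$. Hence
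\[
M^2\le2|x|^2\le\frac{2r}{a+r}\|x\|^2 .
\]
The middle inequality of \eqref{eq:apriori} now gives
\[
\E\|u_T\|^2\le\frac{a+r}{ar}\cdot\frac43M^2\le\frac83\,\Gamma^2\|x\|^2 .
\]
Dividing by $T^2\ge25\Gamma^2$ completes the proof.
\end{proof}

\begin{remark}
The definition in \cite{source} does not explicitly require each $W(z)$ to be positive semidefinite, although Laplacians are. Suppose only that $\tilde W$ is symmetric and $W(z)\one=W(z)^\top\one=0$. Take $\Phi=I$ above, and replace Lemmas \ref{lem:var} and \ref{lem:g} by the direct bound $g_{j,s}\le2r\delta_sU$. The term containing the $G_j$ in \eqref{eq:closing} is then replaced by $256\tau\rho^2M^2/(\lambda^2\Gamma)$. So Theorem~\ref{th:consensus} holds with $\Gamma=\sqrt\chi+600\tau\max\{1,\rho^2/\lambda^2\}$, which still improves on \cite{source}.
\end{remark}

\subsection{Proof of Theorem~\ref{th:opt}}

As in \cite{lilin}, we absorb the tracking error into the Bregman terms of Nesterov's potential. We give the whole argument because $\Mix$ contracts only in conditional mean square.

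Write $X_k=\|x^k\|_\perp^2$, $Y_k=\|y^k\|_\perp^2$ and $V_k=\|v^k\|_\perp^2$. Since $\Mix$ preserves averages, $\bar v^k$ is the gradient of the affine function
\[
\varphi_k(w)=\frac1n\sum_{i=1}^n\big[f_i(y_i^k)+\ip{\nabla f_i(y_i^k)}{w-y_i^k}\big],
\]
and $\bar x^{k+1}=\bar y^k-\gamma\bar v^k$. By \eqref{eq:breg},
\begin{equation}\label{eq:model}
\tfrac\mu2\|w-\bar y^k\|^2\le f(w)-\varphi_k(w)\le\tfrac L2\big(\|w-\bar y^k\|^2+Y_k\big).
\end{equation}
Put $D_k=(f-\varphi_k)(\bar x^k)\ge0$ and $D_k'=(f-\varphi_k)(\bar x^{k+1})\ge0$.

\emph{The averages.} Let $z^k=\bar y^k+(\bar y^k-\bar x^k)/\theta$ and $\Psi_k=f(\bar x^k)-f(x^*)+\frac\mu2\|z^k-x^*\|^2$. The updates imply $z^{k+1}=(1-\theta)z^k+\theta\bar y^k-\frac\theta\mu\bar v^k$. Expanding the square and using convexity,
\begin{align*}
\tfrac\mu2\|z^{k+1}-x^*\|^2\le{}&(1-\theta)\tfrac\mu2\|z^k-x^*\|^2+\theta\tfrac\mu2\|\bar y^k-x^*\|^2+\tfrac\gamma2\|\bar v^k\|^2\\
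&+\theta\varphi_k(x^*)+(1-\theta)\varphi_k(\bar x^k)-\varphi_k(\bar y^k).
\end{align*}
Add the identity $f(\bar x^{k+1})=\varphi_k(\bar y^k)-\gamma\|\bar v^k\|^2+D_k'$. Then use \eqref{eq:model} at $w=x^*$, together with its consequence $2D_k'\le\frac\gamma2\|\bar v^k\|^2+LY_k$. This gives
\[
\Psi_{k+1}+D_k'+(1-\theta)D_k\le(1-\theta)\Psi_k+LY_k .
\]
Fix $K\ge1$, and for a sequence $c$ write $[c]=\sum_{k=0}^{K-1}(1-\theta)^{-k}\E c_k$. Since $\theta\le1/2$, summation yields
\begin{equation}\label{eq:potential}
(1-\theta)^{-K}\E\Psi_K+[D+D']\le\Psi_0+2L[Y].
\end{equation}

\emph{The disagreement.} Comparing both gradients with $\nabla f_i(\bar x^{k+1})$ and using \eqref{eq:breg},
\[
\frac1n\sum_i\|\nabla f_i(y_i^{k+1})-\nabla f_i(y_i^k)\|^2\le4L(D_{k+1}+D_k').
\]
By Theorem~\ref{th:consensus}, $\Mix$ contracts $\|\cdot\|_\perp^2$ in conditional expectation by the factor $\eta=1/256$. Therefore
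\[
\E X_{k+1}\le2\eta\,\E(Y_k+\gamma^2V_k),\qquad
\E V_{k+1}\le2\eta\,\E V_k+8\eta L\,\E(D_{k+1}+D_k').
\]
Also $Y_{k+1}\le6X_{k+1}+3X_k$ and $X_0=Y_0=0$. Summing with the weights,
\[
[X]\le4\eta([Y]+\gamma^2[V]),\qquad[Y]\le12[X],\qquad[V]\le V_0+4\eta[V]+16\eta L[D+D'].
\]
It follows that $\max\{[X],[Y]\}\le\gamma^2[V]$ and $[V]\le2V_0+L[D+D']$. Substituting into \eqref{eq:potential} gives
\[
(1-\theta)^{-K}\E\Psi_K+\tfrac78[D+D']\le C_0 .
\]
In turn, $[X]\le\gamma^2(8L+\frac87L)C_0\le C_0/L$. As $K$ is arbitrary, $\E\Psi_k\le(1-\theta)^kC_0$ and $\E X_k\le(1-\theta)^kC_0/L$ for all $k$. The theorem follows from $\frac1n\sum_i\|x_i^k-x^*\|^2\le X_k+\frac2\mu\Psi_k$. \qed

\section{Lower bounds}

\subsection{First-order decentralized algorithms}

We use the class of algorithms of \cite{scaman,kovalev,source}, with $H=\ell_2$. Every node has a memory, initially $\{0\}$. There are two kinds of steps.

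1. In a local step, node $i$ may add to its memory any linear combination of vectors $x$, $\nabla f_i(x)$ and $\nabla f_i^*(x)$, where $x$ ranges over its memory and $f_i^*$ is the Fenchel conjugate.

2. In communication round $k$, each node may add any linear combination of vectors held by itself and by its neighbors in $\cG_k$.

Local steps are not counted, and the algorithm may know the entire graph sequence in advance. We denote by $x^{(k)}$ any vector held by any node after $k\ge1$ rounds, and put $x^{(0)}=0$.

\subsection{Overview of main results}

The first result shows that Corollary~\ref{cor:opt} is optimal.

\begin{theorem}\label{th:markovlb}
Let $\chi\ge8$, $\tau\in\N$, $\rho\ge8\lambda>0$ and $L\ge2\mu>0$. There are a stationary Markov chain of Laplacians of connected weighted graphs satisfying Assumptions \ref{as:mix}--\ref{as:dev}, and $L$-smooth $\mu$-strongly convex functions $f_i$, such that every first-order decentralized algorithm satisfies
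\[
\E\|x^{(k)}-x^*\|^2\ge\exp\Big(-\frac8{\sqrt\kappa}\Big(1+\frac{68k}{\sqrt\chi+\tau\rho/\lambda}\Big)\Big)\|x^{(0)}-x^*\|^2 .
\]
\end{theorem}

In Theorem~\ref{th:markovlb} only the mean matrix is required to be well conditioned, and many edges may change at once. The second result concerns the setting of \cite[Theorem 2]{source}, in which every graph is well conditioned and the changes are slow.

\begin{theorem}\label{th:slowlb}
There is an absolute constant $C$ with the following property. Let $\chi\ge8$, $\tau,\sigma\in\N$ and $L\ge2\mu>0$, and put
\[
\Gamma_{\rm slow}=\sqrt\chi+\min\Big\{\frac\chi\sigma,\ \Big(\frac{\chi\tau^2}{\sigma}\Big)^{1/3}\Big\}.
\]
There are $L$-smooth $\mu$-strongly convex functions $f_i$ and graphs $\cG_k=\cG(Z_k)$, where $(Z_k)$ is a stationary Markov chain satisfying Assumption~\ref{as:mix}, such that:
\begin{enumerate}
\item every $\cG_k$ is connected and has maximum degree at most three;
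\item the nonzero eigenvalues of all the unweighted Laplacians $\cL(\cG_k)$ lie in one interval $[\lambda,\chi\lambda]$;
\item each change adds or deletes a single edge, and changes are at least $\sigma$ rounds apart;
\item for every realization of the chain and every first-order decentralized algorithm,
\[
\|x^{(k)}-x^*\|^2\ge\exp\Big(-\frac8{\sqrt\kappa}\Big(1+\frac{Ck}{\Gamma_{\rm slow}}\Big)\Big)\|x^{(0)}-x^*\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\eps\le e^{-16}$. Relative mean square error $\eps$ requires $\Omega([\sqrt\chi+\tau\rho/\lambda]\sqrt\kappa\log\frac1\eps)$ rounds in the setting of Theorem~\ref{th:markovlb}, and $\Omega(\Gamma_{\rm slow}\sqrt\kappa\log\frac1\eps)$ rounds in the setting of Theorem~\ref{th:slowlb}.
\end{corollary}

For $\sigma=1$ and $\tau\ge\chi$ we have $\Gamma_{\rm slow}\ge\chi$. Up to absolute constants, this is the bound of \cite{source} on a much smaller class of networks. For $\sigma=1$ the static factor $\sqrt\chi$ is already out of reach when $\tau\gg\chi^{1/4}$.

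\subsection{Auxiliary lemmas}

Each of our networks has two disjoint sets $\cV_1,\cV_2$ of $n/4$ nodes. A \emph{journey} is a walk whose edges are used in strictly increasing rounds, each edge being present in the round in which it is used. An interval of rounds is \emph{silent} if it contains no journey from $\cV_1$ to $\cV_2$ and none from $\cV_2$ to $\cV_1$. The next lemma is the usual splitting of Nesterov's function \cite{nesterov,as,scaman}.

\begin{lemma}\label{lem:chain}
Let $L\ge2\mu$. There are $L$-smooth $\mu$-strongly convex functions $f_i$, not depending on the graphs, with the following property. If rounds $1,\dots,k$ can be partitioned into $J$ silent intervals, then $\|x^{(k)}-x^*\|^2\ge e^{-8J/\sqrt\kappa}\|x^*\|^2$.
\end{lemma}

\begin{proof}
Let $f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\psi_i(x)$, where
\[
\psi_i(x)=\begin{cases}(x_1-1)^2+\sum_{j\ge1}(x_{2j}-x_{2j+1})^2,&i\in\cV_1,\\ \sum_{j\ge1}(x_{2j-1}-x_{2j})^2,&i\in\cV_2,\\0,&\text{otherwise.}\end{cases}
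\]
With the convention $x_0=1$, the optimality conditions are $\mu x_j+\frac{L-\mu}8(2x_j-x_{j-1}-x_{j+1})=0$. Hence $x_j^*=e^{-j\vartheta}$, where $\vartheta>0$ and $\vartheta^2\le2\cosh\vartheta-2=8/(\kappa-1)\le16/\kappa$.

Let $E_j$ be the span of the first $j$ coordinate vectors. The Hessians are block diagonal. Therefore primal and dual local steps preserve $E_j$ at nodes of $\cV_1$ when $j$ is odd, at nodes of $\cV_2$ when $j$ is even, and always at the other nodes.

Suppose that all memories lie in $E_j$ at the start of a silent interval, and that $j$ is even. During the interval, a memory can leave $E_j$ only if its node is in $\cV_1$ or has been reached by a journey from $\cV_1$. So the memories of $\cV_2$ stay in $E_j$, and all memories stay in $E_{j+1}$. For odd $j$ exchange $\cV_1$ and $\cV_2$. By induction $x^{(k)}\in E_J$, and so $\|x^{(k)}-x^*\|^2\ge e^{-2J\vartheta}\|x^*\|^2$.
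\end{proof}

\begin{lemma}\label{lem:path}
For $\chi\ge8$ there is a fixed unweighted path with condition number at most $\chi$ for which Lemma~\ref{lem:chain} applies with $J\le1+3k/\sqrt\chi$.
\end{lemma}

\begin{proof}
Take $n=4\lfloor\sqrt{\chi/8}\rfloor$, and let $\cV_1,\cV_2$ be the first and last quarters of the path. The Laplacian eigenvalues are $4\sin^2\frac{\pi j}{2n}$ for $0\le j<n$, so the condition number is $\cot^2\frac\pi{2n}\le n^2/2\le\chi$. Every interval of at most $n/2$ rounds is silent, and $n/2\ge\sqrt\chi/3$.
\end{proof}

The last lemma is a canonical-path estimate in the style of \cite{ds}.

\begin{lemma}\label{lem:tree}
Fix a rooted spanning tree of $\cG$, and let $n_e$ be the number of vertices below the tree edge $e$. Let $\Theta$ be the largest sum of the $n_e$ along a path from the root. Then the smallest nonzero eigenvalue of $\cL(\cG)$ is at least $1/\Theta$.
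\end{lemma}

\begin{proof}
Let $x\perp\one$. Denote by $d_e$ the increment of $x$ along $e$, and by $P_v$ the tree path from the root $o$ to $v$. By Cauchy--Schwarz,
\[
\|x\|^2\le\sum_v(x_v-x_o)^2\le\Theta\sum_v\sum_{e\in P_v}\frac{d_e^2}{n_e}=\Theta\sum_ed_e^2\le\Theta\,x^\top\cL(\cG)x.\qedhere
\]
\end{proof}

\subsection{Counterexample graph sequences}

\paragraph{The network for Theorem~\ref{th:markovlb}.}
Put $D=\tau\rho/\lambda$, $m=\lceil D\rceil^2$ and $p=8\lambda/\rho\le1$. There are $n=4m$ nodes, divided into four groups $\cV_1,\cV_2,\cU_1,\cU_2$ of size $m$. A state consists of a \emph{regime} and a \emph{center}.

A regime is either \emph{idle} or one of the four pairs $(\cV_i,\cU_j)$. To draw a regime means to choose the idle one with probability $1-p$ and each pair with probability $p/4$. In every round the regime is redrawn with probability $q=\min\{1,2/\tau\}$ and kept otherwise. A fresh center is then chosen uniformly from $\cU_1$ in the idle regime, and from $\cU_{3-j}$ in regime $(\cV_i,\cU_j)$. The chain starts from its invariant law.

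The center is joined to all other nodes by edges of weight $\lambda/n$. This random version of the rotating star of \cite{kovalev} keeps the graph connected. In regime $(\cV_i,\cU_j)$ we also include all edges between $\cV_i$ and $\cU_j$, with weight $\rho/(4m)$. The matrix $W$ is the Laplacian of this graph. It determines the state, so the matrices themselves form a Markov chain.

\paragraph{The network for Theorem~\ref{th:slowlb}.}
We take from \cite{source} the idea of a bridge that is replaced before information can cross it. We build such a bridge with bounded degrees, connect many copies in series with alternating directions, and run them at a random speed.

Let $m\ge2$ be a power of two, let $K$ be a positive multiple of $8$, and put $\ell=14K\sigma$. A \emph{gate} has a left and a right side. Each side consists of a \emph{port}, a complete binary tree with $m$ leaves, and a \emph{junction} adjacent to the port and to the root of the tree. The gate also has $m$ \emph{segments}. Segment $i$ is a path on $\ell$ vertices with ends $a_i$ and $b_i$.

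In configuration $\mathcal C_i$, the vertex $a_i$ is joined to the left port and $b_i$ to the right port. For $j<i$, the vertex $a_j$ is joined to the $j$-th left leaf. For $j>i$, the vertex $b_j$ is joined to the $j$-th right leaf. Six \emph{moves} lead from $\mathcal C_i$ to $\mathcal C_{i+1}$:
\begin{center}
\begin{tabular}{ll}
1. join $b_{i+1}$ to the right port;&2. detach $b_{i+1}$ from its leaf;\\
3. join $a_{i+1}$ to the left port;&4. detach $b_i$ from the right port;\\
5. join $a_i$ to the $i$-th left leaf;&6. detach $a_i$ from the left port.
\end{tabular}
\end{center}
After every move the gate is connected, some segment joins the two ports, and all degrees are at most three. A \emph{forward sweep} goes from $\mathcal C_1$ to $\mathcal C_m$ in $6(m-1)$ moves. A \emph{backward sweep} undoes these moves in reverse order. It is the mirror image of a forward sweep.

Place $K$ gates in a row, joining the right junction of each to the left junction of the next. The degrees remain at most three. Let $\cV_1$ consist of the first $K/4$ gates and $\cV_2$ of the last $K/4$.

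A \emph{cycle} has two halves. In the first half the odd gates sweep forward and the even gates sweep backward. In the second half the directions are exchanged. The gates take turns in the order $1,\dots,K,1,\dots$, making one move per turn. Put $P=12(m-1)K\sigma$. The lengths of the cycles, in rounds, are independent and uniform on $\{P,\dots,2P\}$. Each length is divided among the $P/\sigma$ moves by a fixed rule, so that the graph produced by each move is held for between $\sigma$ and $2\sigma$ rounds. The state $Z_k$ records the length of the current cycle and the position in it. We start this finite chain from its invariant law.

\subsection{Proof of Theorem~\ref{th:markovlb}}

If $D<\sqrt\chi$, use the path of Lemma~\ref{lem:path}, scaled to have spectral gap $\lambda$. Otherwise use the first network above.

\emph{The assumptions.} Couple two copies of the chain so that they redraw the regime at the same times. They can be made to agree from the first redraw on. Hence for $s\ge1$ the distance in Assumption~\ref{as:mix} is at most $(1-q)^s\le e^{-2s/\tau}\le\delta_s$.

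The edges that do not belong to the star contribute $\frac\lambda{2m}\cL(K_{2m,2m})$ to $\tilde W$, where $K_{2m,2m}$ is the complete bipartite graph between $\cV_1\cup\cV_2$ and $\cU_1\cup\cU_2$. The nonzero eigenvalues of this matrix are $\lambda$ and $2\lambda$. The Laplacian of each star has norm $\lambda$. So the spectrum of $\tilde W$ on $\one^\perp$ lies in $[\lambda,3\lambda]$, which gives Assumption~\ref{as:mean}. Finally, $0\preceq W\preceq(\rho/2+\lambda)I\preceq\rho I$ in every state, which gives Assumption~\ref{as:dev}.

\emph{Silent intervals.} An interval with a constant regime and pairwise distinct centers is silent. To see this, fix $i$. Let $S=\cV_i\cup\cU_j$ if the regime is $(\cV_i,\cU_j)$ for some $j$, and $S=\cV_i$ otherwise. In each round, the only edges leaving the union of $S$ and the earlier centers lead to the current center, which is not in this union. By induction, journeys from $\cV_i$ reach only $S$ and the centers.

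Start a new interval at round $t\ge2$ in each of three cases:
\begin{itemize}
\item the regime changes, which has probability at most $2pq\le32/D$;
\item the center equals one of the previous $\lceil D\rceil$ centers, which has probability at most $\lceil D\rceil/m\le1/D$;
\item $\lceil D\rceil$ divides $t-1$.
\end{itemize}
The resulting intervals have length at most $\lceil D\rceil$, a constant regime and distinct centers. Their number $J$ in rounds $1,\dots,k$ satisfies
\[
\E J\le1+\frac{34k}D\le1+\frac{68k}{\sqrt\chi+D}.
\]
Lemma~\ref{lem:chain} and Jensen's inequality finish the proof. \qed

\subsection{Proof of Theorem~\ref{th:slowlb}}

The second network has properties 1 and 3 by construction. We estimate its spectrum, its mixing time and its silent intervals, and then choose $m$ and $K$.

\emph{Spectrum.} The number of nodes is $n=K(m\ell+4m+2)\le2Km\ell$. Form a spanning tree by keeping all permanent edges, both port attachments of one bridging segment in each gate, and one attachment of every other segment. Root it at the leftmost junction.

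A path from the root first uses at most $K(\ell+4)$ edges through junctions, ports and bridging segments. It may then descend a binary tree. The subtree of a vertex at depth $j$ of that tree, including the hanging segments, has at most $2^{-j}m(\ell+2)$ vertices. So the $n_e$ along the descent sum to at most $2m(\ell+2)\le n$. The path ends with at most $\ell$ edges into and along a hanging segment. Therefore
\[
\Theta\le n\big(K(\ell+4)+1+\ell\big)\le2nK\ell\le784\,mK^4\sigma^2 .
\]
The largest eigenvalue is at most twice the maximum degree, hence at most $6$. By Lemma~\ref{lem:tree}, property 2 holds if
\begin{equation}\label{eq:condchi}
5000\,mK^4\sigma^2\le\chi .
\end{equation}

\emph{Mixing time.} Consider two copies of the chain in arbitrary states. Each starts a new cycle within $2P$ rounds, so these starting times differ by some $d<2P$. The uniform law on $\{P,\dots,2P\}$ and its shift by at most $P/2$ overlap in mass at least $1/2$. We can therefore couple the next two lengths so that, with probability at least $1/2$, the difference decreases by $\min\{d,P/2\}$.

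Do this four times. With probability at least $1/16$, the copies start a cycle simultaneously by time $10P$, and they can then be kept equal. Thus $\sup_{z,z'}d_{\rm TV}(Q^s(z,\cdot),Q^s(z',\cdot))\le15/16$ for $s=10P$. This supremum is submultiplicative in $s$, and $(15/16)^{22}<1/4$. So Assumption~\ref{as:mix} holds if $220P\le\tau$, and in particular if
\begin{equation}\label{eq:condtau}
2640\,mK\sigma\le\tau .
\end{equation}

\emph{Silent intervals.} Fix a half-cycle and a gate that sweeps forward in it. Each segment is attached to the right side during an initial part of the half-cycle and to the left side during a final part. For segment $i$, the overlap of these parts begins with move 3 of $\mathcal C_{i-1}\to\mathcal C_i$, or at the start of the half-cycle if $i=1$. It ends with move 4 of $\mathcal C_i\to\mathcal C_{i+1}$, or at the end of the half-cycle if $i=m$. It therefore lasts at most $7K\cdot2\sigma=\ell$ rounds.

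To cross the gate from left to right within the half-cycle, a journey must enter some segment at $a_i$ and leave it at $b_i$. This takes at least $\ell+1$ rounds, all of them in the overlap, which is impossible. Symmetrically, a gate that sweeps backward cannot be crossed from right to left. Adjacent gates sweep in opposite directions, so no journey crosses two adjacent gates within one half-cycle.

A journey between $\cV_1$ and $\cV_2$ crosses $K/4$ disjoint pairs of adjacent gates, one after another. Its time span thus contains at least $K/4$ boundaries between half-cycles. Every half-cycle has at least $P/2$ rounds, so the span exceeds $(K/4-1)P/2\ge KP/16$. Consequently every interval of at most
\begin{equation}\label{eq:silent}
KP/16\ \ge\ \tfrac38\,mK^2\sigma
\end{equation}
rounds is silent.

\emph{Choice of parameters.} Put
\[
t=\min\{\tau,\chi/\sigma\},\qquad g=\Big(\frac{\chi}{\sigma t}\Big)^{1/3}\ge1,\qquad K=8\lceil g\rceil\le16g,\qquad c=\frac1{5000\cdot16^3}.
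\]
Then $\Gamma_{\rm slow}=\sqrt\chi+tg$.

If $ct<2K\sigma$, then $(tg)^2\le\frac{32}c\,t\sigma g^3=\frac{32}c\chi$. In this case, and also when $tg\le\sqrt\chi$, we have $\Gamma_{\rm slow}=O(\sqrt\chi)$. The fixed path of Lemma~\ref{lem:path} then proves the theorem.

Otherwise, let $m\ge2$ be the largest power of two with $mK\sigma\le ct$. Condition \eqref{eq:condchi} holds because $5000\,mK^4\sigma^2\le5000\,ct\,(16g)^3\sigma=\chi$. Condition \eqref{eq:condtau} holds because $t\le\tau$. Since $mK\sigma>ct/2$, the length in \eqref{eq:silent} is at least $ctg\ge c\,\Gamma_{\rm slow}/2$. Lemma~\ref{lem:chain} now gives property 4. \qed

\begin{remark}
In \cite{source} the matrices themselves are required to form the Markov chain. To meet this requirement in the gate network, multiply $\cL(\cG(z))$ by a number in $[1,1.01]$ that is different for each state $z$. Condition \eqref{eq:condchi} leaves room for this factor, and the rest of the proof is unchanged.
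\end{remark}

\section{Conclusion}

For the Markovian networks of \cite{source}, the optimal number of rounds at high accuracy is $\Theta([\sqrt\chi+\tau\rho/\lambda]\sqrt\kappa\log\frac1\eps)$ when $\rho\ge8\lambda$, and $\Theta(\sqrt{\chi\kappa}\log\frac1\eps)$ when $\rho\le\lambda/16$. One algorithm attains both rates. For slowly changing networks, the obstruction to acceleration needs neither edge weights, nor large degrees, nor a deterministic schedule, and one edge change per round is enough.

Two gaps remain. For $\lambda/16<\rho<8\lambda$, our upper and lower bounds on the network factor differ by an additive $O(\tau)$. Theorem~\ref{th:slowlb} is tight for $\tau\ge\chi/\sigma$ by \cite{wave}, but we do not know whether its term $(\chi\tau^2/\sigma)^{1/3}$ is optimal for smaller $\tau$.

\end{document}
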